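\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title[Exact convergence order of the multiharmonic method]{The exact convergence order of the multiharmonic method for planar eddy current problems with saturation and generic sinusoidal sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This work determines how fast the multiharmonic method with $N$ harmonics converges for planar time-periodic eddy current problems in a polygonal conductor. The conductivity is constant, and the material law is analytic, strongly monotone and saturating. On convex polygons, the convergence is exponential for all bounded multiharmonic sources. If the largest angle $\theta$ exceeds $\pi$, then, for an open and dense set of bounded sinusoidal sources, the energy error lies between two positive multiples of $N^{-1/2-\theta/(\theta-\pi)}$. For an L-shaped cross section, this is $N^{-7/2}$. For these sources, the remainder term of the functional type a posteriori estimate has the same order, and no other selection of modes improves it. On three-dimensional polyhedra, we prove that a source with only odd harmonics cannot yield exponential convergence unless the leading singularity vanishes along all reentrant edges.
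\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

We consider time-periodic eddy current problems in saturating materials and ask how many harmonics are needed for a given accuracy. The multiharmonic, or harmonic balance, method approximates the solution by a trigonometric polynomial of degree $N$ in time. It was combined with finite elements for nonlinear magnetic fields in \cite{YB}. Solvers for such periodic problems can be found in \cite{BLS06,ES}, and a recent application in \cite{Chr}.

The truncation error was analyzed by Bachinger, Langer and Sch\"oberl \cite{BLS05}, who obtained a bound of first order in $1/N$ in a more general geometric setting than ours. Computed spectra can decay very rapidly, see, e.g., the study of a plate in \cite{ST}. The abstract theory in \cite{SK} transfers an assumed rate for the Fourier series of the exact solution to the method, under differentiability hypotheses. To our knowledge, the actual rate for a saturating material has not been determined.

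Functional type a posteriori estimates for multiharmonic approximations were derived in \cite{LRW} for parabolic problems, and by Wolfmayr \cite{Wol} for eddy current problems and their optimal control. These problems are linear. The truncation then enters through a remainder term which is the Fourier tail of the data, and which vanishes for a sinusoidal source. We study the forward problem of \cite{Wol} with constant conductivity and a field-dependent reluctivity. Now the remainder is generated by the solution itself.

If the source is sinusoidal and the material law is analytic, one might expect exponential convergence, since the geometry does not depend on time. We show that the spatial corners decide. Under the assumptions of section~\ref{sec:model}, the results are as follows.
\begin{itemize}
\item For planar problems on convex polygons, the convergence is exponential. This remains true on nonconvex polygons if the intensity factors of the reentrant corners never vanish (Theorem~\ref{thm:rates}).
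\item For planar problems with largest angle $\theta>\pi$ and an open and dense set of sinusoidal sources, both the error and the remainder term have the exact order
\[
N^{-\frac12-\frac{\theta}{\theta-\pi}}.
\]
The set contains arbitrarily weak currents. No other selection of modes gives a better order (Theorems~\ref{thm:rates} and~\ref{thm:generic}).
\item On a nonconvex Lipschitz polyhedron, exponential convergence fails for all sufficiently large multiples of any sinusoidal source outside a proper closed subspace (Theorem~\ref{thm:3d}). We do not determine the exact order in this case.
\end{itemize}
No smallness of the nonlinearity is required.

The exponent has a heuristic explanation. At distance $r$ from a reentrant corner, the magnetic induction has the size $|c(t)|r^{-1/\gamma}$, where $\gamma=\theta/(\theta-\pi)$. An alternating current forces the intensity factor $c$ through zero. At a simple zero, the saturated material reverses its magnetization within a time of order $r^{1/\gamma}$. Hence, $N$ harmonics miss the reversal for $r\lesssim N^{-\gamma}$. This leaves an error of order one on a space-time set of measure $N^{-2\gamma-1}$. The main work is to prove that nothing larger is missed. For this purpose, we estimate the linearized operator with the exact corner exponent, uniformly while the saturated zone collapses and reappears.

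Corner singularities of stationary problems are treated in the books \cite{Gri,BK}. We use several classical techniques: Campanato's comparison method and hole filling \cite{Gia}, the two-dimensional determinant inequality \cite[Chapter 12]{GT}, the telescoping argument of Wang \cite{Wang}, and Angenent's parameter trick \cite{Ang}.

The remaining sections are arranged as follows. Section~\ref{sec:model} states the model problem, and section~\ref{sec:fourier} the discretization and its a posteriori estimate. Sections~\ref{sec:corner} and~\ref{sec:lin} treat the solution and the linearized problem near the vertices. Section~\ref{sec:time} bounds time derivatives and Fourier coefficients. The three theorems are proved in sections~\ref{sec:rates}, \ref{sec:generic} and~\ref{sec:3d}, and section~\ref{sec:concl} concludes.

\section{Model problem}
\label{sec:model}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron and $\sigma>0$ a constant conductivity. We denote the period by $T$ and put $\omega=2\pi/T$ and $Q=\Omega\times(0,T)$. The vector potential satisfies
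\begin{equation}\label{eq:3d}
\sigma\partial_t\bs y+\curl a(\curl\bs y)=\bs u\ \text{ in }Q,\qquad \bs y\times\bs n=0\ \text{ on }\partial\Omega\times(0,T),\qquad \bs y(0)=\bs y(T).
\end{equation}
We write the material law in terms of the reluctivity $\nu$, its saturation value $\nu_\infty$ and the magnetization $m$ as
\[
a(\xi)=\nu(|\xi|)\xi=\nu_\infty\xi-m(\xi).
\]
The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $0<\underline\nu\le\nu(s)\le\overline\nu$ and $\underline\nu\le(s\nu(s))'\le\overline\nu$ for all $s\ge0$.
\item[(A2)] For some $\delta_0>0$, the map $m$ has a bounded holomorphic extension to the set $\{\xi\in\mathbb C^3:|\operatorname{Im}\xi|<\delta_0(1+|\operatorname{Re}\xi|)\}$.
\item[(A3)] There is $M_s>0$ such that $m(\xi)-M_s\xi/|\xi|\to0$ as $|\xi|\to\infty$, $\xi\in\R^3$.
\end{itemize}
An example is $\nu(s)=\nu_\infty-M_s(s_0^2+s^2)^{-1/2}$ with $0<M_s<\nu_\infty s_0$. By (A1), the matrix $Da$ is symmetric with eigenvalues in $[\underline\nu,\overline\nu]$.

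The gauge is imposed through the space $\bs V$ of all fields in $\bs H_0^{\mathbf{curl}}(\Omega)$ which are $L^2$-orthogonal to the curl-free fields in $\bs H_0^{\mathbf{curl}}(\Omega)$. By \cite{ABDG}, the norm $\|\curl\cdot\|_{L^2(\Omega)}$ controls an $H^s$-norm with $s>1/2$ on $\bs V$. We can thus fix $p\in(3,4)$ such that
\begin{equation}\label{eq:Lp}
\|\bs v\|_{L^p(\Omega)}\lesssim\|\curl\bs v\|_{L^2(\Omega)}\qquad\forall\,\bs v\in\bs V.
\end{equation}
The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\simeq$ a two-sided one. A \emph{source} $\bs u$ is a real trigonometric polynomial in $t$ whose coefficients belong to $L^p(\Omega)^3$ and are orthogonal to the same curl-free fields. It is \emph{sinusoidal} if $\bs u=\bs u^c\cos\omega t+\bs u^s\sin\omega t$. By monotone operator theory, \eqref{eq:3d} has a unique solution in $L^2(0,T;\bs V)\cap H^1(0,T;\bs V')$, cf.\ \cite{BLS05}. We extend it periodically in time. Since $a$ is odd, uniqueness gives the well-known implication
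\begin{equation}\label{eq:odd}
\bs u(\cdot+T/2)=-\bs u\quad\Longrightarrow\quad\bs y(\cdot+T/2)=-\bs y.
\end{equation}

The \emph{planar problem} is the following special case. Let $\Omega=D\times(0,1)$ with a Lipschitz polygon $D$, and let $\bs u=(0,0,u)^T$, where $u$ has coefficients in $L^\infty(D)$. Then $\bs y=(0,0,y)^T$ and $|\curl\bs y|=|\nabla y|$, where
\begin{equation}\label{eq:2d}
\sigma\partial_ty-\dv a(\nabla y)=u\ \text{ in }D\times(0,T),\qquad y=0\ \text{ on }\partial D\times(0,T),\qquad y(0)=y(T).
\end{equation}

\section{Fourier space setting and discretization}
\label{sec:fourier}

We write $v=\sum_{k\in\mathbb Z}\hat v_ke^{ik\omega t}$. Let $P_N$ be the projection onto the modes $|k|\le N$, and let $\Pi_N=I-P_N$. The space-time $L^2$-norm is denoted by $\|\cdot\|$, and the spatial one by $\|\cdot\|_\Omega$ or $\|\cdot\|_D$. We always assume that $N\ge1$ is at least the degree of the source.

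The multiharmonic approximation is the trigonometric polynomial $\bs y_N$ of degree $N$ with coefficients in $\bs V$ such that
\[
\sigma\partial_t\bs y_N+\curl P_Na(\curl\bs y_N)=\bs u .
\]
It exists and is unique, because this operator is Lipschitz continuous and strongly monotone on the space of such polynomials. We measure $\bs e=\bs y-\bs y_N$ in the $\bs H^{\mathbf{curl},\frac12}$-seminorm of \cite{Wol}. The error and the remainder term are
\[
E_N:=\Big(\|\curl\bs e\|^2+T\sum_{k}|k|\omega\|\hat{\bs e}_k\|_\Omega^2\Big)^{1/2},\qquad
\cR_N:=\|\Pi_Na(\curl\bs y_N)\|.
\]
The quantity $\cR_N$ is the only nonzero residual of a functional type majorant with the flux $\bs\tau=P_Na(\curl\bs y_N)$. The next lemma is a nonlinear version of the arguments in \cite{LW,LRW,Wol}.

\begin{lemma}\label{lem:cea}
Let $\bs B=\curl\bs y$ and $\bs H=a(\bs B)$. Then
\[
\|\Pi_N\bs B\|\le E_N\le\frac1{\underline\nu}\Big(1+\frac{\underline\nu+\overline\nu}{\sigma}\Big)^{1/2}\cR_N,
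\qquad
\cR_N\le\|\Pi_N\bs H\|+\frac{\overline\nu^2}{\underline\nu}\|\Pi_N\bs B\|.
\]
\end{lemma}
\begin{proof}
The first inequality is clear. With $\bs H_N=a(\curl\bs y_N)$, we have
\[
\sigma\partial_t\bs e+\curl(\bs H-\bs H_N)=-\curl\Pi_N\bs H_N .
\]
Testing with $\bs e$ gives $\underline\nu\|\curl\bs e\|\le\cR_N$. Testing with the Hilbert transform of $\bs e$ in time gives $\sigma T\sum_k|k|\omega\|\hat{\bs e}_k\|_\Omega^2\le(\overline\nu\|\curl\bs e\|+\cR_N)\|\curl\bs e\|$. This proves the second inequality. Testing with $P_N\bs e$ gives $(\bs H-\bs H_N,\curl\bs e)=(\bs H-\bs H_N,\Pi_N\bs B)$, so that $\underline\nu\|\curl\bs e\|\le\overline\nu\|\Pi_N\bs B\|$. Finally, $\cR_N\le\|\Pi_N\bs H\|+\overline\nu\|\curl\bs e\|$.
\end{proof}

From now on, we choose units such that $\sigma=\nu_\infty=1$.

\section{Estimates near the vertices}
\label{sec:corner}

Sections~\ref{sec:corner}--\ref{sec:generic} concern the planar problem \eqref{eq:2d}. The scaling $y\mapsto Ly(x/L,t/L^2)$ preserves the material law. Hence, we may assume that $T\ge100$ and that the discs of radius $8$ around the vertices cut out disjoint sectors of $D$. In Lemmas~\ref{lem:corner}--\ref{lem:green}, all constants depend on the source only through an upper bound for $\|u\|_\infty+\|\partial_tu\|_\infty$.

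Let $r=r(x)$ be the minimum of $1$ and the distance from $x$ to the vertices. Let $\av vU=(|U|^{-1}\int_U|v|^2)^{1/2}$. The vertex under consideration is placed at the origin and has the angle $\theta$. With the polar angle $\phi$, we put
\[
K_R=\{|x|<R,\ 0<\phi<\theta\},\qquad Q_R=Q_R(t_0)=K_R\times(t_0-R^2,t_0+R^2).
\]
At a reentrant vertex, i.e., for $\pi<\theta<2\pi$, we define
\[
\lambda=\frac\pi\theta\in\Big(\frac12,1\Big),\qquad\gamma=\frac1{1-\lambda}=\frac{\theta}{\theta-\pi}>2,\qquad S=|x|^\lambda\sin\lambda\phi .
\]
We fix $p_0>2$ close to $2$. By \cite[Section 4.4]{Gri}, a function $h\in H_0^1(D)$ with $\Delta h\in L^{p_0}(D)$ belongs to $W^{2,p_0}$ near a convex vertex and to $\R S+W^{2,p_0}$ near a reentrant one, with the corresponding estimates. At convex vertices, we put $\lambda=2-2/p_0\in(1,2)$. Then $|h|\lesssim r^\lambda$ in both cases.

For $X=(x,t)$, let $W(X)$ be the set of all $(x',t')\in D\times\R$ with $|x'-x|<\kappa r(x)$ and $|t'-t|<\kappa^2r(x)^2$. We define $W^*(X)$ in the same way with $2\kappa$. Here $\kappa\le1/32$ is so small that the disc of radius $8\kappa r(x)$ around $x$ always meets at most one side of $D$. For a sufficiently small fixed $\beta\in(0,1/2)$, we use the scaled parabolic H\"older norm
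\[
[F](X)=\sup_{W(X)}|F|+r(x)^\beta|F|_{C^{\beta,\beta/2}(W(X))}.
\]
It is submultiplicative. The linearized operator is
\[
\cL v=\partial_tv-\dv(A\nabla v),\qquad A=Da(\nabla y)=I-Dm(\nabla y).
\]
Its inverse with periodicity and Dirichlet conditions is denoted by $\cL^{-1}$. We freely use the De Giorgi--Nash--Moser estimates, also at the boundary, and Harnack's inequality, see \cite{GT,LSU,Lie}.

\begin{lemma}\label{lem:corner}
The derivative $\partial_ty=\cL^{-1}\partial_tu$ is bounded and H\"older continuous. At each reentrant vertex, the \emph{intensity factor} $c(t)=\lim_{x\to0}y(x,t)/S(x)$ exists along the bisector, and
\begin{equation}\label{eq:exp}
\av{\nabla(y(t)-c(t)S)}{K_R}\lesssim1\quad(R\le4),\qquad|c|\lesssim1,\qquad|c(t)-c(t')|\lesssim|t-t'|^{1-\lambda}.
\end{equation}
Put $\rho=r^{1-\lambda}$ and $w=\rho+|c(t)|$ in the sectors $K_1$ of the reentrant vertices, and $\rho=w=1$ elsewhere. Then
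\begin{equation}\label{eq:size}
1+|\nabla y|\simeq w/\rho,\qquad[\nabla y]\lesssim w/\rho,\qquad[D^jm(\nabla y)]\le C^{j+1}j!\,(\rho/w)^j\quad(j\ge0).
\end{equation}
Finally, put $\ell(t)=|c(t)|^\gamma$ at a reentrant vertex and $\ell=0$ at a convex one. There is $\delta\in(0,\beta)$ such that
\begin{equation}\label{eq:small}
\min\{1,|\nabla y|\}\lesssim r^\delta+(\ell(t)/r)^\delta\qquad\text{in }K_1.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the time derivative.} The difference quotients of $y$ in time solve uniformly parabolic linear equations with bounded right-hand sides. They are therefore bounded in $L^2(0,T;H_0^1(D))$ and in a H\"older space. The coefficients converge to $A$ in measure, which proves the first claim. For every $t$, we thus have
\[
-\dv a(\nabla y)=-\Delta y+\dv m(\nabla y)=f:=u-\partial_ty,\qquad|f|\lesssim1 .
\]

\emph{Step 2: the expansion.} Fix $t$. Let $h$ be harmonic in $K_R$ with $h=y$ on $\partial K_R$. As $m$ and $f$ are bounded, $\av{\nabla(y-h)}{K_R}\lesssim1$. The function $h$ is a series in $|x|^{n\pi/\theta}\sin(n\pi\phi/\theta)$, $n\ge1$, and the gradients of these functions are orthogonal on every $K_s$. All degrees exceed $1$, except that of $S$ at a reentrant vertex.

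Let $\mathcal E(R)=\min_k\av{\nabla(y-kS)}{K_R}$, with minimizer $k_R$; at a convex vertex, the term $kS$ is omitted. We obtain $\mathcal E(R/2)\le\vartheta\mathcal E(R)+C$ with $\vartheta<1$, and so $\mathcal E\lesssim1$. It follows that $|k_R-k_{R/2}|\lesssim R^{1-\lambda}$. Hence, $k_R$ has a limit $c(t)$ as $R\to0$, which satisfies the first two bounds in \eqref{eq:exp}. The Poincar\'e inequality and Step 1 give $R^\lambda|c(t)-c(t')|\lesssim R+|t-t'|$. The choice $R=\min\{1,|t-t'|\}$ proves the third bound. In particular, $w\simeq w(X)$ on $W^*(X)$.

\emph{Step 3: pointwise bounds.} Odd reflection across a side preserves the elliptic equation. Its solution is locally in $H^2$, and $-\dv(A\nabla\partial_iy)=\partial_if$. On the spatial sections $U$ and $U^*$ of $W(X)$ and $W^*(X)$, the interior estimates yield
\begin{equation}\label{eq:loc}
\sup_U|\nabla y|+r^\beta|\nabla y|_{C^\beta(U)}+\|D^2y\|_{L^2(U)}\lesssim\av{\nabla y}{U^*}+r\lesssim w/\rho .
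\end{equation}
Near a reentrant vertex, interpolation between \eqref{eq:exp} and \eqref{eq:loc} gives
\[
|\nabla(y-cS)|\lesssim(w/\rho)^{1/(1+\beta)}.
\]
Since $|\nabla S|=\lambda/\rho$, this proves the first relation in \eqref{eq:size}. Integration along arcs shows that $y/S\to c$ on the bisector. Interpolation between \eqref{eq:loc} and $|y(t)-y(t')|\lesssim|t-t'|$, at the length $|t-t'|^{1/2}$, gives the H\"older bound in time. Thus $[\nabla y]\lesssim w/\rho$. The last part of \eqref{eq:size} follows from the first two and from Cauchy's estimate $|D^jm(\xi)|\le C^{j+1}j!(1+|\xi|)^{-j}$.

\emph{Step 4: the unsaturated zone.} Diagonalizing $D^2y$ in the equation $-A:D^2y=f$, we find
\[
(\underline\nu/\overline\nu)|D^2y|^2\le-2\det D^2y+\underline\nu^{-2}f^2 .
\]
For a radial cutoff function $\chi$ which vanishes near the vertex,
\[
2\int\chi\det D^2y\,dx=-\int\nabla\chi\cdot\operatorname{cof}(D^2y)\nabla y\,dx .
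\]
There is no boundary term, since the first and second tangential derivatives of $y$ vanish on the straight sides. This is justified by reflection and mollification.

Let $U_i=K_{2^{-i}}\setminus K_{2^{-i-1}}$ and $J_i=\int_{U_i}|D^2y|^2$. The tangential derivatives vanish on two sides with linearly independent directions. Hence, the Poincar\'e inequality gives $\av{\nabla y}{U_i}^2\lesssim J_i$. For fixed $k$ and $0\le j<k$, we conclude that
\[
\Phi_j:=\sum_{|i-k|\le j}J_i\lesssim J_{k-j-1}+J_{k+j+1}+4^{j-k}.
\]
Filling the hole gives $\Phi_j\le\vartheta\Phi_{j+1}+4^{j-k}$ with some $\vartheta<1$. Let $n$ be the largest integer with $n\le k/2$ and $2^{-k-n}\ge\ell(t)$. If $n<1$, then \eqref{eq:small} is trivial on $U_k$. Otherwise $\Phi_n\lesssim1$, because \eqref{eq:loc} gives $J_i\lesssim1$ whenever $2^{-i}\gtrsim\ell(t)$. Therefore,
\[
J_k\lesssim\vartheta^n+4^{n-k}\lesssim2^{-2\delta k}+(2^k\ell(t))^{2\delta}
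\]
for small $\delta>0$. The Poincar\'e inequality and the first bound in \eqref{eq:loc} now prove \eqref{eq:small}.
\end{proof}

\section{Estimates for the linearized problem}
\label{sec:lin}

All solutions in this section vanish on the sides of $D$ and, unless stated otherwise, have finite energy. Since $[A]\lesssim1$, the Schauder estimate for $\cL v=g+\dv F$ reads
\begin{equation}\label{eq:schauder}
[\nabla v](X)\lesssim\frac1{r|W^*(X)|}\int_{W^*(X)}|v|+\sup_{W^*(X)}\big([F]+r|g|\big),
\end{equation}
see \cite[Chapters IV and VI]{Lie}. It also holds for the adjoint $\cL^*$.

The matrix $A$ is close to $I$ for $r\ll\ell(t)$ and close to $\nu(0)I$ for $\ell(t)\ll r\ll1$. The next lemma shows that the transition between these zones does not change the corner exponent. We denote by $X_s$ the point on the bisector with $|x|=s/2$ at the time $t_0-s^2/2$.

\begin{lemma}\label{lem:decay}
Let $R\le1$ and $\cL v=0$ in $Q_R(t_0)$.
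\begin{itemize}
\item[(i)] We have $|v|\lesssim(r/R)^\lambda\sup_{Q_R}|v|$ in $Q_{R/2}$. The same holds for $\cL^*$.
\item[(ii)] If the vertex is reentrant and $v\ge0$, then $v(x,t_0)\gtrsim(r/R)^\lambda v(X_R)$ for all $x$ on the bisector with $r\le R/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell=\ell(t_0)$. For $0<s\le1$, put
\[
(\nu_s,\varepsilon(s))=\big(\nu(0),(s+\ell/s)^\delta\big)\ \text{ if }s>\ell,\qquad
(\nu_s,\varepsilon(s))=\big(1,(s/\ell)^{1-\lambda}\big)\ \text{ if }s\le\ell .
\]
On $Q_s$, \eqref{eq:exp} gives $\ell(t)\lesssim\ell+s^2$ and $\ell\lesssim\ell(t)+s^2$. Using \eqref{eq:small} for $s>\ell$ and $|A-I|\lesssim\rho/w$ for $s\le\ell$, we obtain
\begin{equation}\label{eq:dini}
|A-\nu_sI|\lesssim\varepsilon(s)(s/r)^\delta\qquad\text{in }Q_s .
\end{equation}
With $s_j=2^{-j}R$, the sum $\sum_j\varepsilon(s_j)$ is bounded independently of $\ell$ and $R$.

(i) First, let $\partial_th=\nu_s\Delta h$ in $Q_s$. The derivative $\partial_th$ solves the same equation and is bounded by $Cs^{-2}\av h{Q_s}$ in $Q_{3s/4}$. The elliptic result quoted in section~\ref{sec:corner}, applied after a cutoff, gives
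\begin{equation}\label{eq:heat}
\av h{Q_{s'}}\lesssim(s'/s)^\lambda\av h{Q_s}\qquad(s'\le s).
\end{equation}

Put $\mu_j=s_j^{-\lambda}\av v{Q_{s_j}}$. For $j\ge1$, let $h_j$ solve $\partial_th_j=\nu_{s_j}\Delta h_j$ in $Q_{s_j}$ with $h_j=v$ on the parabolic boundary. The boundary H\"older estimate and \eqref{eq:schauder} give $|\nabla v|\lesssim r^{-1}(r/s_j)^\beta\av v{Q_{s_{j-1}}}$ in $Q_{s_j}$. Since $\delta<\beta$, the energy estimate and \eqref{eq:dini} imply
\[
\av{v-h_j}{Q_{s_j}}\lesssim s_j\av{(A-\nu_{s_j}I)\nabla v}{Q_{s_j}}\lesssim\varepsilon(s_j)s_j^\lambda\mu_{j-1}.
\]
Suppose that $s_1,\dots,s_n$ lie on the same side of $\ell$. We write $v-h_1=(v-h_n)+\sum_{j=1}^{n-1}(h_{j+1}-h_j)$ and apply \eqref{eq:heat} to each term of the sum. This yields
\begin{equation}\label{eq:tele}
s_n^{-\lambda}\av{v-h_1}{Q_{s_n}}\lesssim\sum_{j=1}^n\varepsilon(s_j)\mu_{j-1}.
\end{equation}
Thus $\mu_n\lesssim\mu_0+\sum_{j=1}^n\varepsilon(s_j)\mu_{j-1}$, and the discrete Gronwall inequality gives $\mu_n\lesssim\mu_0$. We apply this at most twice, once on each side of $\ell$. Local boundedness proves (i) at the time $t_0$, and shifting $t_0$ proves it in $Q_{R/2}$. The argument is symmetric under time reversal.

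(ii) Put $\zeta_j=s_j^{-\lambda}v(X_{s_j})$. By Harnack's inequality, it suffices to show $\zeta_n\gtrsim\zeta_0$, and we have $\zeta_{j+1}\gtrsim\zeta_j$. We can therefore skip a bounded number of scales near $R$ and near $\ell$. It remains to treat the case in which $s_0,\dots,s_n$ lie on one side of $\ell$ and $\sum_{j=0}^n\varepsilon(s_j)\le\varepsilon_0$, with a small constant $\varepsilon_0$.

Let $\cL z=0$ in $Q_{s_0}$ with $z=S$ on the parabolic boundary. Then $0\le z\le s_0^\lambda$. From $\cL(z-S)=\dv((A-\nu_{s_0}I)\nabla S)$, we get $\av{z-S}{Q_{s_0}}\lesssim\varepsilon(s_0)s_0^\lambda$. We repeat the proof of \eqref{eq:tele} for $z$, starting with $h_0=S$, and obtain
\[
\av{z-S}{Q_{s_n}}\lesssim\varepsilon_0s_n^\lambda .
\]
Consider an interior subcylinder of $Q_{s_n}$ of fixed relative size which precedes $X_{s_n}$ by a fixed multiple of $s_n^2$. For small $\varepsilon_0$, it contains a point with $z\ge S/2$. Hence, $z(X_{s_n})\gtrsim s_n^\lambda$ by Harnack's inequality.

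The local comparison theorem in Lipschitz cylinders \cite{FGS} states that two nonnegative solutions $v,z$ in $Q_s$ which vanish on the sides satisfy $v(X_s)z\lesssim(\sup_{Q_s}z)v$ in $Q_{\kappa's}$, for a constant $\kappa'>0$. It gives $\zeta_n\gtrsim\zeta_0$ if $s_n\le\kappa's_0$. The remaining values of $n$ are covered by Harnack's inequality.
\end{proof}

Let $G(X,X')$ be the kernel of $\cL^{-1}$. Let $d=|x-x'|+|t-t'|^{1/2}$, where the distance in time is taken modulo $T$. We put $r'=r(x')$ and denote by $\lambda$ and $\lambda'$ the exponents of the vertices nearest to $x$ and $x'$.

\begin{lemma}\label{lem:green}
We have
\begin{equation}\label{eq:green}
0\le G(X,X')\lesssim d^{-2}\min\{1,r/d\}^\lambda\min\{1,r'/d\}^{\lambda'},\qquad|\cL^{-1}g|\lesssim r^\lambda\|g\|_\infty .
\end{equation}
If $R\le1$ and $\cL v=g$ in $Q_R$, then
\begin{equation}\label{eq:inhom}
|v|\lesssim(r/R)^\lambda\sup_{Q_R}\big(|v|+R^2|g|\big)\qquad\text{in }Q_{R/2}.
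\end{equation}
Moreover, there is a constant $\eta>0$ such that, at a reentrant vertex,
\begin{equation}\label{eq:hopf}
\sup_{Q_R}\big(|v-S|+R^2|g|\big)\le\eta R^\lambda\quad\Longrightarrow\quad v\ge\eta S\ \text{ on the bisector in }Q_{R/4}.
\end{equation}
\end{lemma}

\begin{proof}
The kernel $G$ is the periodization of the Dirichlet Green function of $\cL$. This function is bounded by $C(t-t')^{-1}\exp(-|x-x'|^2/(C(t-t')))$, see \cite{Aro}, and decays exponentially for large times by the energy estimate. Thus $0\le G\lesssim d^{-2}$. We apply Lemma~\ref{lem:decay}(i) first in $X$ and then in $X'$, on cylinders whose radius is a small multiple of $d$. This proves the bound for $G$.

Since $\lambda<2$, integration of $G\lesssim r^\lambda d^{-2-\lambda}$ proves the second part of \eqref{eq:green}. It also gives $|\cL^{-1}(1_{Q_R}g)|\lesssim r^\lambda R^{2-\lambda}\sup_{Q_R}|g|$ in $Q_R$. Subtracting this function from $v$ and using Lemma~\ref{lem:decay}(i), we get \eqref{eq:inhom}.

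For \eqref{eq:hopf}, let $\cL z=0$ in $Q_R$ with $z=S$ on the parabolic boundary. The maximum principle and \eqref{eq:inhom} give $|v-z|\lesssim\eta r^\lambda$ in $Q_{R/2}$. H\"older continuity at the initial time, Harnack's inequality and Lemma~\ref{lem:decay}(ii) give $z\gtrsim r^\lambda$ on the bisector in $Q_{R/4}$. The claim follows for small $\eta$.
\end{proof}

\begin{definition}
A reentrant vertex is \emph{active} if its intensity factor has a zero. We denote by $\gamma_*$ the minimum of $\gamma$ over the active vertices, with $\gamma_*=\infty$ if there is none. A zero $t_0$ of $c$ is \emph{simple} if $c(t)/(t-t_0)$ has one sign and is bounded away from zero near $t_0$.
\end{definition}

Put $w_0=\rho$ in the sectors $K_1$ of the active vertices and $w_0=1$ elsewhere. From here to the end of section~\ref{sec:rates}, constants may depend on the source. Then $\rho\le w_0\lesssim w\lesssim1$.

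\begin{lemma}\label{lem:weight}
Let $1<b<2\gamma_*-1$ and $\sw\in\{w_0,w\}$. Let $v$ be a periodic solution of $\cL v=g+\dv F$ away from the vertices, where $|g|\le1$ and $[F]\le\sw^{-b}$. Assume that $\rho w_0^{b-1}|\nabla v|$ is bounded, or that $F\in L^2$ and $v$ has finite energy. Then
\[
[\nabla v]\lesssim\rho^{-1}\sw^{1-b},
\]
with a constant independent of $v$, $g$ and $F$.
\end{lemma}

\begin{proof}
Fix $X=(x,t)$. Let $\varphi$ be supported in $W^*(X)$ with $|\varphi|\le r^{-4}$, and let $z$ be the periodic solution of $\cL^*z=\varphi$. With $d_*=r+d$, the estimates \eqref{eq:green} and \eqref{eq:schauder} give
\begin{equation}\label{eq:dual}
|z(X')|+r'|\nabla z(X')|\lesssim d_*^{-2}(r/d_*)^\lambda(r'/d_*)^{\lambda'} .
\end{equation}
We claim that
\[
\int v\varphi=\int gz-\int F\cdot\nabla z .
\]
This is clear in the case of finite energy. In the other case, we test with $z$ times a function that cuts off the vertices at the distance $s$. The additional terms are of order $s^{1+\lambda'}\rho^{-1}w_0^{1-b}$, evaluated at $r'=s$. They tend to zero. At an active vertex, this is due to
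\begin{equation}\label{eq:brange}
b(1-\lambda')<1+\lambda',
\end{equation}
which is equivalent to $b<2\gamma-1$ at that vertex. For the same reason, $\sw^{-b}(r')^{\lambda'-1}$ is integrable, and the claim follows.

By \eqref{eq:green}, we have $|\int gz|\lesssim r^\lambda$. If $r\ge1/4$, then $\int|F||\nabla z|\lesssim1$. Otherwise, the complement of $Q_1(t)$ contributes $O(r^\lambda)$ to this integral. We split $Q_1(t)$ into dyadic shells on which $d_*\simeq R$. By \eqref{eq:dual}, its contribution is bounded by a multiple of
\[
r^\lambda\sum_{r\le R\le1,\ R\text{ dyadic}}R^{-2-2\lambda}\int_{Q_R(t)}\sw^{-b}(r')^{\lambda-1}\,dX' .
\]
At a convex vertex, this is at most $Cr^\lambda\sum_RR^{1-\lambda}\lesssim r$. At a reentrant vertex, $\sw\simeq\rho+q(t)$, where $q$ is $|c|$, $0$ or $1$. We have
\[
\int_{Q_R(t)}\sw^{-b}(r')^{\lambda-1}\,dX'\lesssim R^{3+\lambda}\big(R^{1-\lambda}+q(t)\big)^{-b}.
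\]
Indeed, this is clear at an inactive vertex, where $\sw\simeq1$. At an active one, it follows from $\sw\ge\rho$ and \eqref{eq:brange} if $q(t)\le CR^{1-\lambda}$. Otherwise, for $C$ large, \eqref{eq:exp} gives $q\ge q(t)/2$ on $Q_R(t)$. Since $b>1$,
\[
r^\lambda\sum_RR^{1-\lambda}\big(R^{1-\lambda}+q(t)\big)^{-b}\lesssim r^\lambda(\rho+q(t))^{1-b}.
\]
In all cases, the mean of $|v|$ over $W^*(X)$ is thus bounded by $Cr\rho^{-1}\sw^{1-b}$. The lemma follows from \eqref{eq:schauder} and $\rho\le\sw\lesssim1$.
\end{proof}

\section{Time derivatives and Fourier coefficients}
\label{sec:time}

In this section, $Z$ stands for either $\nabla y$ or $a(\nabla y)$.

\begin{lemma}\label{lem:deriv}
For all integers $1\le j<2\gamma_*-1$, we have $[\partial_t^jZ]\lesssim\rho^{-1}w^{1-j}$.
\end{lemma}

\begin{proof}
We prove by induction that $v_j=\partial_t^jy$ satisfies $[\nabla v_j]\lesssim\rho^{-1}w^{1-j}$ and, away from the vertices,
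\[
\partial_t^ja(\nabla y)=A\nabla v_j+F_j,\qquad\cL v_j=\partial_t^ju+\dv F_j,
\]
where $F_1=0$ and $F_{j+1}=\partial_tF_j+(\partial_tA)\nabla v_j$. For $j=1$, this follows from \eqref{eq:green} and \eqref{eq:schauder}.

Assume the claim up to the order $j$. Both $F_{j+1}$ and $\partial_tF_j$ are linear combinations of terms
\[
D^km(\nabla y)(\nabla v_{j_1},\dots,\nabla v_{j_k}),\qquad k\ge2,\quad j_1,\dots,j_k\ge1,\quad j_1+\dots+j_k=j+1 .
\]
By \eqref{eq:size}, each term has a local norm of order $(\rho/w)^k\rho^{-k}w^{k-j-1}$. Hence,
\begin{equation}\label{eq:F}
[F_{j+1}]+[\partial_tF_j]\lesssim w^{-j-1},\qquad[\partial_tA]\lesssim\rho w^{-2}.
\end{equation}
The forward difference quotient $\partial^h$ in time satisfies
\begin{equation}\label{eq:dq}
\cL\partial^hv_j=\partial^h\partial_t^ju+\dv\big(\partial^hF_j+(\partial^hA)\nabla v_j(\cdot+h)\big).
\end{equation}
Since $w_0$ does not depend on time, the flux on the right has a local norm of order $w_0^{-j-1}$, uniformly in $h$. For fixed $h$, the function $\rho w_0^j|\nabla\partial^hv_j|$ is bounded. If $j+1<2\gamma_*-1$, Lemma~\ref{lem:weight} with $b=j+1$ and $\sw=w_0$ therefore gives $[\nabla\partial^hv_j]\lesssim\rho^{-1}w_0^{-j}$, uniformly in $h$. By compactness, $v_{j+1}$ exists, obeys this bound and solves the asserted equation. A second application of Lemma~\ref{lem:weight}, now with $\sw=w$, completes the induction. The bound for $a(\nabla y)$ follows from \eqref{eq:F}.
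\end{proof}

Let $\gamma_*<\infty$ and put $n=\lfloor\gamma_*\rfloor+1$. Since $\gamma_*>2$, we have $\gamma_*<n<2\gamma_*-1$. Near an active vertex, $r\,dr=\gamma\rho^{2\gamma-1}d\rho$ and $\gamma\ge\gamma_*$. This gives
\begin{equation}\label{eq:int}
\|\rho^{-1}(w_0+s)^{1-j}\|_D\lesssim s^{\gamma_*-j}\qquad\text{for }j\in\{n,n+1\},\quad 0<s\lesssim1 .
\end{equation}

\begin{lemma}\label{lem:coef}
Assume that $\gamma_*<\infty$ and that all zeros of all intensity factors are simple. Then $\|\hat Z_k\|_D\lesssim|k|^{-\gamma_*-1}$ for $k\ne0$.
\end{lemma}

\begin{proof}
There are finitely many zeros $t_i$ in a period. Let $\tau(t)$ be the distance from $t$ to the set of all zeros. Then $w\gtrsim w_0+\tau$.

\emph{Step 1: one more derivative between the zeros.} Let $J$ be an interval of length $s$ such that $\tau\simeq s$ on the concentric interval $J^*$ of length $2s$. By Lemma~\ref{lem:deriv} and \eqref{eq:int}, we have $\|\partial_t^nZ(t)\|_D\lesssim s^{\gamma_*-n}$ near $J^*$. Thus $v_n$ has finite energy there, and its equation extends across the vertices, which have zero capacity. For small $h$, the quotient $q=\partial^hv_n$ therefore satisfies $\|q(t)\|_{H^{-1}(D)}\lesssim s^{\gamma_*-n}$ on $J^*$. By \eqref{eq:F} and \eqref{eq:int}, the flux in \eqref{eq:dq} with $j=n$ has an $L^2(D)$-norm of order $s^{\gamma_*-n-1}$.

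We test \eqref{eq:dq} with $\chi^2q$, where $\chi=\chi(t)$ is supported in $J^*$, equals $1$ on $J$ and satisfies $|\chi'|\lesssim1/s$. Using $\|q\|_D^2\lesssim\|q\|_{H^{-1}}\|\nabla q\|_D$, we find $\int_J\|\nabla q\|_D^2\,dt\lesssim s^{2(\gamma_*-n)-1}$. Letting $h\to0$ and using \eqref{eq:F} again, we get $\int_J\|\partial_t^{n+1}Z\|_D\,dt\lesssim s^{\gamma_*-n}$. Dyadic summation gives
\begin{equation}\label{eq:top}
\int_{\{\tau>s\}}\|\partial_t^{n+1}Z\|_D\,dt\lesssim s^{\gamma_*-n}.
\end{equation}
Here and below, time integrals are restricted to one period.

\emph{Step 2: removal of the reversal zones.} Let $|k|$ be large and $s=1/|k|$. Let $\chi$ now be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We split $Z=Z^\flat+Z^\sharp$, where
\[
Z^\flat=1_{\{w_0<s\}}\sum_i\chi\Big(\frac{t-t_i}s\Big)\big(Z(t)-Z(t_i)\big).
\]
Since $|\partial_tZ|\lesssim\rho^{-1}$, we have $|Z^\flat|\lesssim s^n\rho^{-1}(w_0+s)^{1-n}$. Its support in time has measure $O(s)$. Hence, \eqref{eq:int} gives $\|\hat Z^\flat_k\|_D\lesssim s^{\gamma_*+1}$.

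The derivative $\partial_t^nZ^\sharp$ vanishes where $w_0<s$ and $\tau<s$. Elsewhere, Lemma~\ref{lem:deriv} and the product rule give $|\partial_t^nZ^\sharp|\lesssim\rho^{-1}(w_0+s)^{1-n}$. So $\|\partial_t^nZ^\sharp(t)\|_D\lesssim s^{\gamma_*-n}$ for all $t$. Put $\psi=\sum_i\chi((t-t_i)/(2s))$. Then $Z^\sharp=Z$ on the support of $1-\psi$. Integration by parts and \eqref{eq:top} yield
\[
|k|^n\|\hat Z_k^\sharp\|_D\lesssim\int\|\psi\,\partial_t^nZ^\sharp\|_D\,dt+s\int\big\|\partial_t\big((1-\psi)\partial_t^nZ\big)\big\|_D\,dt\lesssim s^{\gamma_*-n+1}.
\]
This proves the lemma.
\end{proof}

\section{Convergence order for the planar problem}
\label{sec:rates}

The lower bounds rest on the fact that a bounded function with a fast change of sign has a large Fourier tail.

\begin{lemma}\label{lem:jump}
Let $g$ be $T$-periodic with $|g|\le C_0$, and let $h=(18\,\omega C_0N)^{-1}$. If $g(t_0+t)-g(t_0-t)\ge2$ for $h\le t\le2h$, then $\|\Pi_Ng\|_{L^2(0,T)}^2\ge h/2$.
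\end{lemma}

\begin{proof}
The de la Vall\'ee Poussin mean $g_N$ has degree at most $2N$ and satisfies $|g_N|\le3C_0$ and $\|g-g_N\|_{L^2}\le\|\Pi_Ng\|_{L^2}$. Bernstein's inequality gives $|g_N'|\le6\,\omega C_0N$. Hence,
\[
\int_h^{2h}\big(g_N(t_0+t)-g_N(t_0-t)\big)\,dt\le h .
\]
The integral of $|g-g_N|$ over a set of measure $2h$ is thus at least $h$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:rates}
Consider the planar problem \eqref{eq:2d} under \emph{(A1)--(A3)}, with a source that is a trigonometric polynomial with coefficients in $L^\infty(D)$.
\begin{itemize}
\item[(a)] If no vertex is active, in particular if $D$ is convex, then $E_N+\cR_N\lesssim e^{-\alpha N}$ for some $\alpha>0$.
\item[(b)] If some vertex is active, then $E_N+\cR_N\lesssim N^{-\gamma_*}$.
\item[(c)] If some vertex is active and all zeros of all intensity factors are simple, then
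\[
E_N\simeq\cR_N\simeq\|\Pi_N\nabla y\|\simeq N^{-\gamma_*-1/2}.
\]
Moreover, $\|\nabla(y-v)\|\gtrsim N^{-\gamma_*-1/2}$ for every $v\in L^2(0,T;H_0^1(D))$ with at most $N$ nonzero Fourier coefficients.
\end{itemize}
The constants are independent of $N$ and $v$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cea}, the upper bounds follow from bounds for $\|\Pi_NZ\|$, where $Z=\nabla y$ or $Z=a(\nabla y)$.

(a) Here $w\simeq w_0=1$. Let $\mathcal X$ be the Banach space of complex periodic functions which vanish on the sides, with the norm $\sup\rho[\nabla v]$. It is embedded in $L^2(0,T;H_0^1(D))$. Let $\mathcal Y$ be the space of periodic vector fields with the norm $\sup[F]$. By \eqref{eq:size}, the Taylor remainder
\[
\mathcal N(v)=\sum_{j\ge2}\frac1{j!}D^jm(\nabla y)(\nabla v,\dots,\nabla v)
\]
is a holomorphic map from a ball in $\mathcal X$ to $\mathcal Y$, and it vanishes to second order at $0$. By Lemma~\ref{lem:weight} with $b=2$, the operator $(g,F)\mapsto\cL^{-1}(g+\dv F)$ is bounded from $L^\infty\times\mathcal Y$ to $\mathcal X$. For small complex $\zeta$, the contraction principle therefore gives a small solution $v_\zeta\in\mathcal X$ of
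\[
v_\zeta=\cL^{-1}\big(u(\cdot+\zeta)-u-\dv\mathcal N(v_\zeta)\big),
\]
which is holomorphic in $\zeta$. For real $\zeta$, the function $y+v_\zeta$ is real and solves \eqref{eq:2d} with the shifted source. By uniqueness, it equals $y(\cdot+\zeta)$. Hence, $\zeta\mapsto Z(\cdot+\zeta)$ extends holomorphically to a disc, with values in $L^2$. By the identity theorem, the Fourier coefficients of the extension are $e^{ik\omega\zeta}\hat Z_k$. Imaginary values of $\zeta$ give the exponential decay.

(b) Put $s=1/N$. Lemma~\ref{lem:deriv} with $j=1$ and $j=n$ gives
\[
\|\Pi_NZ(x,\cdot)\|_{L^2(0,T)}\lesssim\rho^{-1}\min\{s,s^nw_0^{1-n}\}\lesssim s^n\rho^{-1}(w_0+s)^{1-n}.
\]
By \eqref{eq:int}, we obtain $\|\Pi_NZ\|\lesssim s^{\gamma_*}$.

(c) The upper bounds follow from Lemma~\ref{lem:coef}. For the lower bound, take an active vertex with $\gamma=\gamma_*$ and a zero $t_0$ of its intensity factor. The direction field of $\nabla S$ is not divergence-free:
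\begin{equation}\label{eq:dir}
\dv\frac{\nabla S}{|\nabla S|}=\frac{(1-\lambda)\sin\lambda\phi}{|x|}>0 .
\end{equation}
Hence, there is $\psi\in C_0^\infty(K_1)$ with $M_s\int|\nabla S|^{-1}\nabla S\cdot\nabla\psi\,dx=2$. For $0<s\le1$, we define
\[
g_s(t)=\int_{K_1}m\big((\nabla y)(sx,t)\big)\cdot\nabla\psi(x)\,dx .
\]
Then $|g_s|\le C_0$, independently of $s$. By \eqref{eq:exp}, the difference $(\nabla y)(s\,\cdot,t)-c(t)s^{\lambda-1}\nabla S$ is bounded in $L^2(K_1)$, uniformly in $s$ and $t$. Assumption (A3) and bounded convergence in measure thus provide a constant $C_1$ such that
\[
\pm c(t)s^{\lambda-1}\ge C_1\quad\Longrightarrow\quad\pm g_s(t)\ge1 .
\]
Let $N$ be large, and let $h\simeq1/N$ be as in Lemma~\ref{lem:jump}. Choose $s=(\varepsilon h)^{\gamma_*}$ with a small fixed $\varepsilon>0$. Since $t_0$ is simple, Lemma~\ref{lem:jump} applies to $g_s$ or $-g_s$. On the other hand, the differential equation and the boundedness of $u-\partial_ty$ give
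\[
g_s(t)=\int_{K_1}(\nabla y)(sx,t)\cdot\nabla\psi(x)\,dx+O(s),
\]
uniformly in $t$. Consequently,
\[
h^{1/2}\lesssim\|\Pi_Ng_s\|_{L^2(0,T)}\lesssim s^{-1}\|\Pi_N\nabla y\|+s .
\]
As $s=o(h^{1/2})$, we obtain $\|\Pi_N\nabla y\|\gtrsim sh^{1/2}\simeq N^{-\gamma_*-1/2}$. Small $N$ are covered by the monotonicity of the tail.

Finally, let $v$ have at most $N$ nonzero Fourier coefficients. For every integer $L\ge1$, the lower bound just proved and Lemma~\ref{lem:coef} give
\[
\|\nabla(y-v)\|^2\ge C^{-1}L^{-2\gamma_*-1}-CNL^{-2\gamma_*-2}.
\]
We choose $L$ as a large fixed multiple of $N$.
\end{proof}

The last statement of (c) allows arbitrary coefficients in $H_0^1(D)$. It thus applies to every conforming multiharmonic finite element method for \eqref{eq:2d}, including those with adaptively chosen modes and meshes.

\section{Sinusoidal sources}
\label{sec:generic}

We now show that case (c) is the typical one for alternating currents. We identify the sinusoidal source $u=u^c\cos\omega t+u^s\sin\omega t$ with $(u^c,u^s)\in L^\infty(D)^2$.

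\begin{theorem}\label{thm:generic}
Assume \emph{(A1)--(A3)}, and let the largest angle $\theta_*$ of $D$ exceed $\pi$. There is an open and dense set $\mathcal G\subset L^\infty(D)^2$ of sinusoidal sources to which Theorem~\ref{thm:rates}(c) applies and for which
\[
E_N\simeq\cR_N\simeq N^{-\frac12-\frac{\theta_*}{\theta_*-\pi}} .
\]
Moreover, let $u$ be sinusoidal, and let $y^0$ solve the linear problem with the reluctivity $\nu(0)$. If no intensity factor of $y^0$ vanishes identically, then $\varepsilon u\in\mathcal G$ for all sufficiently small $\varepsilon>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:odd}, every reentrant vertex is active. Thus $\gamma_*=\theta_*/(\theta_*-\pi)$. We let $\mathcal G$ be the set of sources for which all zeros of all intensity factors are simple.

\emph{Step 1: dependence on the source.} The gradient $\nabla y$ depends continuously on $u$ in $L^2$, and so does $A$ in measure. The functions $\cL^{-1}g$ satisfy uniform energy and H\"older bounds. By compactness and uniqueness, they depend continuously on $(u,g)$ in the maximum norm. In particular, this holds for $\partial_ty$. The same argument, applied to difference quotients, shows that the derivative of $y$ with respect to $u$ in the direction $\varphi$ is $\cL^{-1}\varphi$. By \eqref{eq:green}, each intensity factor is locally Lipschitz continuous in $(t,u)$.

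Fix a reentrant vertex and an interval $J=[t_1-T/8,t_1+T/8]$. It suffices to show that the sources for which all zeros of $c$ in $J$ are simple form an open and dense set, because $\mathcal G$ is a finite intersection of such sets.

\emph{Step 2: openness.} Let $t_0$ be a simple zero. The functions
\[
v^R(x,t)=R^{-\lambda}(\partial_ty)(Rx,t_0+R^2t)
\]
are bounded by $C|x|^\lambda$ and locally equicontinuous. Along a sequence $R\to0$, they converge locally uniformly in the closed infinite sector. Since $\ell(t_0)=0$, estimate \eqref{eq:dini} shows that the limit solves $\partial_tv=\nu(0)\Delta v$ for all times. The local estimate on $Q_L$ gives $|\partial_tv|\lesssim L^{\lambda-2}$, which tends to zero as $L\to\infty$. Hence, $v$ is stationary and harmonic with $|v|\lesssim|x|^\lambda$. Separation of variables gives $v=kS$.

If $k=0$, then \eqref{eq:inhom} yields $|\partial_ty|\le o(1)r^\lambda$ in $Q_{R/2}(t_0)$ along the sequence. So $|c(t)|\le o(1)|t-t_0|$ for $|t-t_0|<R^2/4$, which contradicts the simplicity of $t_0$. Thus $k\ne0$, and $k^{-1}\partial_ty$ satisfies the hypothesis of \eqref{eq:hopf} with strict inequality for some $R$. By Step 1, this persists for all nearby sources. Integrating the conclusion of \eqref{eq:hopf} in time, we see that their intensity factors $\tilde c$ satisfy
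\[
k^{-1}\big(\tilde c(t')-\tilde c(t)\big)\ge\eta(t'-t)\qquad(t<t')
\]
in a fixed neighborhood of $t_0$. All zeros of $\tilde c$ in this neighborhood are simple. There are finitely many zeros $t_0$ in $J$, and by continuity no zeros appear in $J$ outside their neighborhoods.

\emph{Step 3: density.} Let $U$ be the disc of radius $R\le1/4$ whose center lies on the bisector at the distance $3R$ from the vertex. Put $\varphi=1_U\cos\omega(t-t_1)$, and consider the sources $u+s\varphi$ with $|s|<1$. The constants in Lemmas~\ref{lem:corner}--\ref{lem:green} are uniform in $s$ and $R$.

Let $\Psi=\cL^{-1}1_U$. The interior lower bound for the Green function \cite{Aro} and Harnack's inequality give $\Psi\gtrsim R^2$ at the point of the bisector with $r=R/2$, at all times. By Lemma~\ref{lem:decay}(ii), we have $\Psi\gtrsim R^{2-\lambda}r^\lambda$ on the bisector for $r\le R/2$. At the same points, \eqref{eq:green} and $\lambda<1$ give
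\begin{align*}
\big|\cL^{-1}\varphi-\Psi\cos\omega(t-t_1)\big|&\lesssim\int_{U\times(0,T)}G(X,X')|t-t'|\,dX'\\
&\lesssim r^\lambda R^{2+\lambda}\int_0^T|t-t'|^{-\lambda}\,dt'\lesssim r^\lambda R^{2+\lambda}.
\end{align*}
We fix $R$ small. On the open interval $J'\supset J$ where $\cos\omega(t-t_1)>1/2$, we then have $\cL^{-1}\varphi\ge k_0S$ on the bisector near the vertex, with $k_0>0$. Integration in $s$ gives
\[
c(t,s')-c(t,s)\ge k_0(s'-s)\qquad(t\in J',\ s<s').
\]
Hence, the zero set of $c$ in $J'\times(-1,1)$ is the graph $s=\zeta(t)$ of a Lipschitz function on an open, possibly empty, subset of $J'$. The set where $\zeta'$ vanishes or does not exist is mapped by $\zeta$ to a null set. For every $s$ outside this null set, the inequality $c(t,s)/(s-\zeta(t))\ge k_0$ shows that all zeros of $c(\cdot,s)$ in $J'$ are simple. Such $s$ can be chosen arbitrarily small.

\emph{Step 4: weak currents.} Let $y^\varepsilon$ and $c^\varepsilon$ belong to the source $\varepsilon u$. By Step 1,
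\[
\partial_\varepsilon y^\varepsilon\to y^0\qquad\text{and}\qquad\varepsilon^{-1}\partial_ty^\varepsilon\to\partial_ty^0
\]
uniformly as $\varepsilon\to0$. The functions on the left solve the linearized equation with the right-hand sides $u$ and $\partial_tu$. We have $y^0=c^0(t)S+O(r)$ with a nonzero sinusoid $c^0$, and the corresponding expansion holds for $\partial_ty^0$.

Suppose that $|c^0(t_0)|\ge\frac12\max|c^0|$. Then \eqref{eq:hopf} applies to $\partial_\varepsilon y^\varepsilon/c^0(t_0)$ for a small fixed $R$ and all small $\varepsilon$, uniformly in $t_0$. Integration in $\varepsilon$ shows that $c^\varepsilon(t_0)\ne0$. At all other times, $|\partial_tc^0(t_0)|\ge\frac12\max|\partial_tc^0|$. There, \eqref{eq:hopf} applies to $\partial_ty^\varepsilon/(\varepsilon\,\partial_tc^0(t_0))$ and shows that a zero of $c^\varepsilon$ at $t_0$ is simple.
\end{proof}

\begin{remark}
Consider the uniform current density $u=\varepsilon\cos\omega t$ on an L-shaped domain. The complex amplitude of the linear intensity factor is analytic in $\omega$, and it is positive at $\omega=0$ by comparison with $S$. Hence, for every frequency outside a discrete set and all sufficiently small $\varepsilon>0$, we have $E_N\simeq N^{-7/2}$. The linear problem with the same source is solved exactly with $N=1$.
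\end{remark}

\section{Polyhedral conductors}
\label{sec:3d}

We return to \eqref{eq:3d}, without any symmetry of the domain or the fields. Let the origin be an interior point of an edge of $\Omega$ with dihedral angle $\theta>\pi$, and let the edge lie on the $x_3$-axis. The sets $\Omega_R=\Omega\cap\{|x|<R\}$ are truncated wedges for $R\le R_0$. We define $\lambda$, $\gamma$ and $S=S(x_1,x_2)$ as before, and put
\[
\bs S=\curl(0,0,S)^T=\nabla\big((x_1^2+x_2^2)^{\lambda/2}\cos\lambda\phi\big).
\]

\begin{lemma}\label{lem:edge}
Let $\bs z\in\bs V$ and $\curl(\curl\bs z-\bs M)=\bs J$, where $\Lambda:=\|\bs M\|_{L^\infty}+\|\bs J\|_{L^p}<\infty$. Then there is a unique number $c(\bs z)$ such that
\[
\av{\curl\bs z-c(\bs z)\bs S}{\Omega_R}\lesssim\Lambda(1+|\log R|)\qquad(R\le R_0).
\]
It depends linearly on $\bs z$ and satisfies $|c(\bs z)|\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Testing with $\bs z$ gives $\|\curl\bs z\|_\Omega\lesssim\Lambda$. The domain $\Omega_{R_0}$ is star-shaped with respect to a ball. On such a domain, the curl has a bounded right inverse from the divergence-free fields in $L^p$ to $W^{1,p}$, see \cite{CM}. Since $p>3$, we get $\bs J=\curl\bs K$ with $|\bs K|\lesssim\Lambda$. Thus $\curl\bs z=\nabla\psi+\bs M+\bs K$ in $\Omega_{R_0}$. The left-hand side is divergence-free and has zero normal trace on the faces.

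Let $h$ be harmonic in $\Omega_R$, with zero Neumann data on the faces and $h=\psi$ on the sphere. Then $\av{\nabla(\psi-h)}{\Omega_R}\lesssim\Lambda$. By separation of variables, $h$ is a series of homogeneous harmonic functions of the degrees $j\lambda+l$, $j,l\in\mathbb N_0$, with orthogonal gradients. Apart from the constants and the potential of $\bs S$, all of them have degree at least $1$. Therefore, $\mathcal E(R)=\min_k\av{\nabla\psi-k\bs S}{\Omega_R}$ satisfies $\mathcal E(R/2)\le\mathcal E(R)+C\Lambda$. It follows that $\mathcal E(R)\lesssim\Lambda(1+|\log R|)$. The minimizers satisfy $|k_R-k_{R/2}|\lesssim\Lambda R^{1-\lambda}(1+|\log R|)$, and their limit has the stated bounds. Uniqueness and linearity follow from $\av{\bs S}{\Omega_R}\simeq R^{\lambda-1}$.
\end{proof}

\begin{theorem}\label{thm:3d}
Assume \emph{(A1)--(A3)}, and fix an interior point of a reentrant edge of the Lipschitz polyhedron $\Omega$. Let the source contain only odd harmonics.
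\begin{itemize}
\item[(a)] If $E_N\lesssim e^{-\alpha N}$ for some $\alpha>0$, then $c(\bs y(t))=0$ for all $t$.
\item[(b)] Let $\bs u$ be sinusoidal, and let $\bs y^\infty$ solve the linear problem with the reluctivity $\nu_\infty$. There is a constant $C_*$, independent of $\bs u$, such that the convergence is not exponential if $\max_t|c(\bs y^\infty(t))|>C_*$. The sinusoidal sources with $c(\bs y^\infty)\equiv0$ form a proper closed subspace.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:cea}, the Fourier coefficients of $\bs y$ decay exponentially in $\bs V$. After decreasing $\alpha$, the tails $\Pi_N\bs y$ and $\Pi_N\partial_t\bs y$ are $O(e^{-\alpha N})$ in $\bs V$, uniformly in time. By \eqref{eq:Lp}, Lemma~\ref{lem:edge} applies to $\bs y(t)$ with $\bs M=m(\bs B)$ and $\bs J=\bs u-\partial_t\bs y$, uniformly in $t$. We write $c(t)=c(\bs y(t))$.

Let $c_N(t)\bs S$ be the $L^2(\Omega_R)$-projection of $P_N\bs B(t)$ onto $\R\bs S$. Then $c_N$ is a trigonometric polynomial of degree $N$, and
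\[
|c-c_N|\lesssim R^{1-\lambda}\big(1+|\log R|+R^{-3/2}e^{-\alpha N}\big).
\]
For $R^{3/2}=e^{-\alpha N}$, the right-hand side decays exponentially. Hence, $c$ is analytic. Suppose that $c\not\equiv0$. By \eqref{eq:odd}, it changes sign at a zero $t_0$ of some finite order $j$.

By \eqref{eq:dir}, the field $\bs S/|\bs S|$ is not curl-free. We choose $\bs\psi\in C_0^\infty(\Omega_{R_0})^3$ with $M_s\int|\bs S|^{-1}\bs S\cdot\curl\bs\psi\,dx=2$. For $0<s\le1$, the differential equation gives
\begin{align*}
g_s(t)&:=\int m(\bs B(sx,t))\cdot\curl\bs\psi\,dx\\
&\phantom{:}=\int\bs B(sx,t)\cdot\curl\bs\psi\,dx-s\int(\bs u-\partial_t\bs y)(sx,t)\cdot\bs\psi\,dx .
\end{align*}
The first line shows that $|g_s|\le C_0$. Let $h\simeq1/N$ be as in Lemma~\ref{lem:jump}, and let $s=h^{(j+1)\gamma}$. For $h\le|t-t_0|\le2h$, we have $|c(t)|s^{\lambda-1}\gtrsim1/h$, whereas $|\log s|=o(1/h)$. By Lemma~\ref{lem:edge} and (A3), we obtain $g_s(t)=2\operatorname{sign}c(t)+o(1)$ for these $t$. Lemma~\ref{lem:jump} gives $\|\Pi_Ng_s\|_{L^2(0,T)}\gtrsim N^{-1/2}$ for large $N$. The second line gives $\|\Pi_Ng_s\|_{L^2(0,T)}\lesssim s^{-3/2}e^{-\alpha N}$. This is a contradiction, since $1/s$ grows only polynomially in $N$.

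(b) Suppose that the convergence is exponential. By (a) and Lemma~\ref{lem:edge}, we have $\av{\curl\hat{\bs y}_1}{\Omega_R}=O(|\log R|)$ as $R\to0$. Thus $c(\hat{\bs y}_1)=0$. The difference $\bs z=\hat{\bs y}_1-\hat{\bs y}_1^\infty$ solves
\[
\curl(\curl\bs z-\hat{\bs M}_1)=-i\omega\bs z,\qquad\bs M=m(\bs B).
\]
Testing with $\overline{\bs z}$ gives $\|\curl\bs z\|_\Omega\le\|\hat{\bs M}_1\|_\Omega$. Lemma~\ref{lem:edge} and \eqref{eq:Lp} yield $|c(\hat{\bs y}_1^\infty)|=|c(\bs z)|\lesssim\sup|m|$, independently of $\bs u$. This proves the first claim.

By the same lemma, $\bs u\mapsto c(\hat{\bs y}_1^\infty)$ is a bounded linear map. To see that it is not zero, let $\chi=\chi_1(x_1,x_2)\chi_2(x_3)$ be a cutoff function with small support that equals $1$ near the origin. Let $\bs z$ be the orthogonal projection of $(0,0,\chi S)^T$ onto $\bs V$, which has the same curl. Then $\curl\curl\bs z\in L^p$, since $p(1-\lambda)<2$, and $c(\bs z)=1$. Hence, $\bs y^\infty=\bs z\cos\omega t$ belongs to an admissible sinusoidal source with nonzero intensity.
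\end{proof}

\section{Conclusions and outlook}
\label{sec:concl}

For an analytic saturating material law, a reentrant corner turns the reversal of the field into a singularity in time. For planar problems with constant conductivity and generic sinusoidal sources, this determines the exact order of the multiharmonic method and of the remainder term in its functional type majorant. The order depends only on the largest angle, and the convergence is exponential on convex polygons. Consequently, a majorant for the nonlinear problem needs a remainder term even for sinusoidal data, and this term cannot in general be expected to decay exponentially.

For polyhedra, we have proved only the obstruction to exponential convergence. The exact order in three dimensions remains open. So do the orders for corners between iron and non-conducting regions and for the corresponding optimal control problems.

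\end{document}
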